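\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\prj}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\defn}[1]{\textbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tractable Functorial Clustering Must Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overlaps were brought into functorial clustering in order to avoid the chaining of single linkage, at the risk of producing exponentially many clusters. We prove that controlling the number of clusters brings chaining back. Consider any hierarchical method whose outputs are flag covers and which is functorial for injective non-expansive maps. If it has polynomially many clusters, then it merges every chain of $n$ points with unit steps by scale $O(\sqrt n\log^3 n)$, so its distortion is at least $n^{1/2-o(1)}$. On uniform samples from a cube of dimension at least two, it merges everything at a scale at most polylogarithmically larger than single linkage does. The proof plays approximate rotations of a sphere against a count of cliques. Symmetry is essential: a randomized method that may read the labels of the points achieves distortion $n^{o(1)}$ with $\exp(n^{o(1)})$ clusters, which no functor can. Finally, we prove a precise form of a conjecture of Culbertson, Guralnik and Stiller: a clustering domain has polynomially many clusters if and only if its injective envelopes have bounded dimension.
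\end{abstract}

\maketitle

\section{Introduction}

Single linkage occupies an awkward place in the theory of clustering. It merges the two ends of any chain of nearby points, however far apart they are, and yet axiomatic treatments keep singling it out. This was already so in the work of Jardine and Sibson~\cite{js}. After Kleinberg's impossibility theorem~\cite{kleinberg}, Carlsson and M\'emoli~\cite{cm10,cm13} arrived at single linkage again by asking that a partition-based method be a functor on finite metric spaces and non-expansive maps.

The remedy proposed by Jardine and Sibson was to let clusters overlap. Culbertson, Guralnik, Hansen and Stiller~\cite{cghs} made this proposal functorial, and Culbertson, Guralnik and Stiller~\cite{cgs} developed it into a theory of hierarchical methods called sieving functors. Related classifications and applications appear in~\cite{agdur,shiebler}. In this setting chaining can be avoided entirely, by the Rips sieve, but the number of clusters is then exponential. The practical aim of~\cite{cgs} is therefore to find tractable methods lying between the Rips sieve and single linkage. That paper rules out projections to tree metrics and cut metrics, and suggests asking for functoriality under fewer maps, such as the injective ones. It closes by conjecturing that tractability is tied to thinness of injective envelopes.

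A good deal is known about the number of clusters of particular methods, since clusters are maximal cliques of a graph. Their number is governed by the size of the largest induced octahedral subgraph~\cite{fht}. Yamaji~\cite{yamaji} used octahedra inscribed in a circle to show that planar random geometric graphs have $\exp(\Omega(n^{1/3}))$ maximal cliques. A theorem of Fox \emph{et al.}~\cite{fox} gives a quadratic bound for one family of Jardine--Sibson methods. What has been missing, as far as we know, is a bound valid for all methods. The difficulty is that functors for injective maps are very plentiful. They may count points, estimate densities, or search for arbitrary patterns in the data.

Our main result is such a bound. Suppose that a functor for injective non-expansive maps produces fewer than $2^t$ clusters at each scale on spaces with at most $n$ points. We show that it underestimates some distance by a factor of at least
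\[
 c\,\frac{\sqrt n}{t^2\log n},
\]
and that it does so on $n$ equally spaced points of a line (Theorem~\ref{thm:sqrt}). No idempotency, continuity or scale invariance is assumed. On uniform samples in dimension $m\ge2$, a functor with polynomially many clusters returns a single cluster by scale $n^{-1/m}(\log n)^{O(1)}$ (Theorem~\ref{thm:samples}). Single linkage shows that this is sharp up to the power of the logarithm. We also show that bounded distortion requires $\exp(n^{1-o(1)})$ clusters (Corollary~\ref{cor:vanish}).

The idea of the proof is the following. A functor with few clusters must add a diagonal to every large octahedron. On a sphere, every pair of points is a diagonal of an octahedron with slightly shorter edges, and rotations carry each diagonal to every other. The distance up to which pairs are merged can therefore never stop growing. A finite subset of the sphere has only approximate rotations, but functoriality lets us use these at a small additive cost, while the gain is multiplicative.

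The last two sections explain where the obstruction lies. In Section~\ref{sec:labels} we construct a randomized method which is consistent under subsampling and under shrinking of distances, but not under relabeling, and which beats the bound above by a factor $n^{1/2-o(1)}$. In Section~\ref{sec:envelopes} we settle the question about thin injective envelopes, taking thinness to mean bounded dimension. We also extend the obstruction for cut metrics from projections to all functors.

\subsection{Sieving Functors}

As in~\cite{cgs}, distinct points of a metric space may be at distance zero. A \defn{weight} on a finite set $X$ is a symmetric function $u\colon X\times X\to\RR_{\ge0}$ vanishing on the diagonal. Two points are \defn{linked at scale $s$} if $u(x,y)\le s$, and the \defn{clusters} at scale $s$ are the maximal sets of pairwise linked points. The resulting family of flag covers is a sieve, and every sieve arises from exactly one weight~\cite[Section~2]{cgs}. We may therefore work with weights throughout.

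\begin{definition}\label{def:functor}
A \defn{sieving functor} $\F$ assigns to each finite metric space $(X,d)$ a weight $\F d$ on $X$, subject to:
\begin{itemize}
\item \textbf{Functoriality.} If $f\colon(X,d)\to(Y,e)$ is injective and non-expansive, then $\F e(f(x),f(y))\le\F d(x,y)$ for all $x,y\in X$.
\item \textbf{Contraction.} $\F d\le d$.
\end{itemize}
\end{definition}

\begin{remark}
Contraction is only a normalization, since by functoriality it holds as soon as it holds on two-point spaces. Our bounds apply in particular to functors that respect all non-expansive maps, and to functors defined on all weights. Logarithms are natural unless a base is shown.
\end{remark}

\section{Counting Clusters: Octahedra}

\begin{definition}
Let $\F$ be a sieving functor and let $n\ge2$. We write $M(n)$ for the largest number of clusters that $\F$ produces at one scale on a space with at most $n$ points, and $t(n)$ for the least integer $t\ge2$ with $2^t>M(n)$. The \defn{distortion} $D(n)\in[1,\infty]$ is the least $D$ such that $\F d\ge d/D$ on all such spaces. We call $\F$ \defn{tractable} if $M(n)\le n^{O(1)}$, that is, if $t(n)=O(\log n)$.
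\end{definition}

A method whose clusters can be listed in polynomial time is of course tractable. Distortion measures chaining, since it is the largest possible ratio between the diameter of a cluster and its scale.

\begin{example}[Rips and Single-Linkage Sieving]
The Rips functor $\F d=d$ has $D(n)=1$ and $M(n)\ge2^{\lfloor n/2\rfloor}$. Single linkage assigns to $x,y$ the least $r$ for which they are joined by a chain with steps at most $r$; we denote this number by $\mathcal{E}d(x,y)$. It has $M(n)=n$ and $D(n)=n-1$.
\end{example}

\begin{example}[Jardine--Sibson Sieving]\label{ex:js}
Following~\cite{js}, let $\mathbf J_k$ be the class of metrics $u$ such that
\[
 u(a,b)\le\max_{z\in S}\max\{u(a,z),u(b,z)\}
\]
whenever $S$ is a set of $k$ points other than $a,b$. This class is closed under subspaces and bounded suprema. Sending $d$ to the largest member below it is therefore a sieving functor. In its output, two points linked to $k$ common other points are linked to each other. Hence $M(n)\le3^{(k-1)/3}n^2$ by~\cite[Theorem~1.4]{fox}.

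Its distortion is at most $\lceil(n-1)/k\rceil$. Indeed, given $x,y$, sort the values of $h=\min\{d(x,\cdot),d(x,y)\}$ and group the gaps between them into runs of $k$. The longest run is an interval $[\alpha,\beta]$ of length at least $d(x,y)/\lceil(n-1)/k\rceil$, and at most $k-1$ points have $\alpha<h<\beta$. Let $g$ be the truncation of $h$ to $[\alpha,\beta]$. The metric $|g(a)-g(b)|$ lies below $d$ and has the value $\beta-\alpha$ at $x,y$. It belongs to $\mathbf J_k$ because every $S$ contains a point where $g$ equals $\alpha$ or $\beta$.
\end{example}

From here until the end of Section~\ref{sec:chaining}, $\F$ is an arbitrary sieving functor. We will test it on graphs.

\begin{definition}
Let $G$ be a finite connected graph with path metric $d_G$, and let $s\ge0$. Two vertices $x,y$ are \defn{$s$-linked in $G$} if $\F(s\,d_G)(x,y)\le s$.
\end{definition}

\begin{lemma}[Transport]\label{lem:transport}
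Adjacent vertices are $s$-linked. Moreover, let $x,y$ be $s$-linked in $G$, and let $f$ be an injection of the vertices of $G$ into $(X,d)$ sending adjacent vertices to points at distance at most $s$. Then $\F d(f(x),f(y))\le s$. In particular, injective homomorphisms of connected graphs preserve $s$-linked pairs.
\end{lemma}
\begin{proof}
The first assertion is contraction. For the second, the triangle inequality shows that $f$ is non-expansive for $s\,d_G$.
\end{proof}

The count of clusters enters only through the following standard observation.

\begin{lemma}[Octahedra]\label{lem:oct}
Let $G$ have at most $n$ vertices, let $t\ge t(n)$, and let $a_1,b_1,\dots,a_t,b_t$ be distinct vertices. Suppose that all pairs of these vertices, except possibly the pairs $\{a_i,b_i\}$, are $s$-linked. Then some pair $\{a_i,b_i\}$ is $s$-linked.
\end{lemma}
\begin{proof}
There are $2^t$ ways to choose one vertex from each pair, and each choice lies in a cluster at scale $s$. Since $2^t>M(n)$, two different choices lie in the same cluster. That cluster contains both $a_i$ and $b_i$ for some $i$.
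\end{proof}

\section{Chaining}\label{sec:chaining}

\subsection{Spheres}

Fix $m\ge2$, and give the unit sphere $S^m\subset\RR^{m+1}$ the Euclidean distance and the uniform probability measure. There is a constant $c_m\ge2$ such that, for every $n$, the sphere can be partitioned into $n$ cells of measure $1/n$ and diameter at most
\[
 \eta=c_m n^{-1/m};
\]
see~\cite{fs,leopardi}. Choose one point in each cell and call the resulting set $V$. Let $G(r)$ be the graph on $V$ in which two points are adjacent when their distance is at most $r$. Since the sphere is connected, so is $G(r)$ for $r\ge2\eta$.

The set $V$ need not have any symmetries. A classical use of the marriage theorem shows that it has many approximate ones.

\begin{lemma}[Approximate Rotations]\label{lem:rot}
Let $g$ be an orthogonal transformation, and let $a,b,x,y\in V$ satisfy $|ga-x|\le\eta$, $|gb-y|\le\eta$ and $|x-y|>6\eta$. Then there is a permutation $\sigma$ of $V$ with $\sigma(a)=x$ and $\sigma(b)=y$ which is a homomorphism $G(r)\to G(r+10\eta)$ for every $r$.
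\end{lemma}
\begin{proof}
Write $A_z$ for the cell of $z\in V$. A union of $\ell$ of the sets $gA_z$ has measure $\ell/n$, so it meets at least $\ell$ cells. By Hall's theorem there is a permutation $\sigma_0$ such that $gA_z$ meets $A_{\sigma_0(z)}$ for all $z$. Thus $|\sigma_0(z)-gz|\le2\eta$.

In particular $\sigma_0(a)$ is within $3\eta$ of $x$ and $\sigma_0(b)$ is within $3\eta$ of $y$, so the sets $\{\sigma_0(a),x\}$ and $\{\sigma_0(b),y\}$ are disjoint. Let $\sigma$ be $\sigma_0$ followed by the exchange of $\sigma_0(a)$ with $x$ and of $\sigma_0(b)$ with $y$. Then $|\sigma(z)-gz|\le5\eta$ for all $z$, and so $\sigma$ increases distances by at most $10\eta$.
\end{proof}

\begin{lemma}[Inscribed Octahedra]\label{lem:inscribed}
There is a constant $\gamma_m\in(0,\frac14]$ with the following property. Let $t\ge2$, $\delta=\gamma_mt^{-2/(m-1)}$ and $0<\rho\le2$. Then there are points $p_1^\pm,\dots,p_t^\pm\in S^m$ such that $|p_i^+-p_i^-|=\rho$ for all $i$, while all other distances among them lie in $[\delta\rho,(1-\delta)\rho]$.
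\end{lemma}
\begin{proof}
Choose unit vectors $v_1,\dots,v_t\in\RR^m$, one at a time, with $|\langle v_i,v_j\rangle|\le1-4\delta$ for $i\ne j$. Each vector excludes a fraction $O_m(\delta^{(m-1)/2})$ of $S^{m-1}$, so this is possible if $\gamma_m$ is small. Put
\[
 p_i^\pm=\Bigl(\pm\tfrac\rho2v_i,\ \sqrt{1-\rho^2/4}\Bigr).
\]
For $i\ne j$ the distances in question are $\frac\rho2|v_i\pm v_j|\le\rho\sqrt{1-2\delta}\le(1-\delta)\rho$. The lower bound follows from this and the triangle inequality.
\end{proof}

\begin{theorem}[Collapse of Spheres]\label{thm:sphere}
There is a constant $C_m$, depending only on $m$, with the following property. Let $n\ge2$, let $t\ge t(n)$ be an integer, and put
\[
 \varepsilon=C_m\,t^{2/(m-1)}\,n^{-1/m}\log n .
\]
Then $\varepsilon\ge16\eta$, and for every $s\ge0$ all pairs of vertices are $s$-linked in $G(\varepsilon)$.
\end{theorem}
\begin{proof}
With $\delta$ as in Lemma~\ref{lem:inscribed}, set
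\[
 R_0=4\eta/\delta\ge16\eta,\qquad R_j=(1+\delta/2)^jR_0,\qquad r_j=R_0+10j\eta .
\]
We claim that any two points of $V$ at distance at most $R_j$ are $s$-linked in $G(r_j)$. For $j=0$ such points are adjacent. Assume the claim for $j$, and let $x,y\in V$ be at distance $\rho\le R_{j+1}$. If $\rho\le R_j$ we are done, because $G(r_j)$ is a subgraph of $G(r_{j+1})$. Suppose then that $\rho>R_j$.

Take the points $p_i^\pm$ of Lemma~\ref{lem:inscribed}, and let $a_i,b_i\in V$ be the chosen points of the cells containing $p_i^+,p_i^-$. These $2t$ points are distinct, since $\delta\rho>4\eta$ exceeds the diameter of a cell. Every pair of them other than the pairs $\{a_i,b_i\}$ is at distance at most
\[
 (1-\delta)(1+\delta/2)R_j+2\eta\ \le\ R_j-\delta R_j/2+2\eta\ \le\ R_j ,
\]
and hence is $s$-linked in $G(r_j)$. By Lemma~\ref{lem:oct}, some pair $\{a_i,b_i\}$ is $s$-linked in $G(r_j)$.

We have no control over $i$. However, $|p_i^+-p_i^-|=|x-y|$, so there is an orthogonal transformation $g$ with $gp_i^+=x$ and $gp_i^-=y$. Then $|ga_i-x|\le\eta$ and $|gb_i-y|\le\eta$, and also $|x-y|>6\eta$. Lemma~\ref{lem:rot} gives an injective homomorphism $G(r_j)\to G(r_{j+1})$ sending $a_i,b_i$ to $x,y$. By Lemma~\ref{lem:transport}, the points $x,y$ are $s$-linked in $G(r_{j+1})$. This proves the claim.

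Let $J$ be the least index with $R_J\ge2$. Then all pairs are $s$-linked in $G(r_J)$. Since $2/R_0\le n$ and $\log(1+\delta/2)\ge\delta/3$, we have $J\le1+3\delta^{-1}\log n$. Therefore $r_J=O(\delta^{-1}\eta\log n)$, which is at most $\varepsilon$ for a suitable $C_m$.
\end{proof}

\subsection{The square-root law}

The sphere need not be present in the data. It is enough that it can be mapped into the data, and a two-dimensional sphere can be flattened onto any chain.

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
There is an absolute constant $C$ such that the following holds for every sieving functor $\F$. Let $x_1,\dots,x_n$, $n\ge2$, be distinct points of a finite metric space $(X,d)$ with $d(x_i,x_{i+1})\le r$ for all $i<n$. Then these points lie in one cluster at scale
\[
 C\,r\,t(n)^2\sqrt n\,\log n .
\]
Consequently
\[
 D(n)\ \ge\ \frac{\sqrt n}{2C\,t(n)^2\log n}.
\]
In particular, a tractable functor has $D(n)=\Omega(\sqrt n/\log^3n)$, and a functor with $M(n)\le\exp(n^{o(1)})$ has $D(n)\ge n^{1/2-o(1)}$.
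\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sphere} with $m=2$ and $t=t(n)$. List $V$ as $z_1,\dots,z_n$ in order of the third coordinate. Suppose that $z_i,z_j$ are adjacent in $G(\varepsilon)$, with $i<j$. The cells of $z_i,z_{i+1},\dots,z_j$ then lie between two horizontal planes at distance $\varepsilon+2\eta\le2\varepsilon$. By the theorem of Archimedes such a band has measure at most $\varepsilon$, so $j-i\le n\varepsilon$.

The injection $z_i\mapsto x_i$ therefore sends adjacent vertices to points at distance at most $s=n\varepsilon r$. By Lemma~\ref{lem:transport}, all pairs $x_i,x_j$ are linked at scale $s$. This is the first assertion, with $C=C_2$. For the second, take $X=\{1,\dots,n\}\subset\RR$, whose diameter is at least $n/2$.
\end{proof}

\begin{corollary}
If $D(n)\le n^{o(1)}$, then $M(n)\ge\exp(n^{1/2-o(1)})$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:sphere} we always have $D(n)\ge1/\varepsilon$. This is trivial if $\varepsilon\ge1$. Otherwise $V$ contains two points at distance at least $2-2\eta\ge1$, and these are $1$-linked in $G(\varepsilon)$ although their graph distance is at least $1/\varepsilon$. Hence
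\[
 t(n)\ge\bigl(n^{1/m}/(C_mD(n)\log n)\bigr)^{(m-1)/2},
\]
and $m$ may be taken as large as we like.
\end{proof}

\subsection{Random samples}

Single linkage merges a uniform sample of $n$ points from $[0,1]^m$ into one cluster at a scale of order $(\log n/n)^{1/m}$~\cite{penrose}. When $m\ge2$, no tractable functor holds out much longer.

\begin{theorem}[Collapse of Samples]\label{thm:samples}
Let $m\ge2$ and $\lambda>0$, and let $X_n$ consist of $n$ independent points drawn from a density that is at least $\lambda$ on $[0,1]^m$. There is a constant $C=C(m,\lambda)$ such that, for every sieving functor, with probability tending to $1$ the points of $X_n\cap[0,1]^m$ lie in one cluster at scale
\[
 C\,t(n)^{2/(m-1)}\,n^{-1/m}\log n .
\]
For a tractable functor this scale is $O(n^{-1/m}\log^3n)$.
\end{theorem}
\begin{proof}
Fold $S^m$ onto its closed upper hemisphere by a reflection, and follow this by a homeomorphism onto $[0,1]^m$ which is bi-Lipschitz with a constant $A=A(m)\ge1$. Call the composite map $\Phi$. Apply Theorem~\ref{thm:sphere} with $N=\lfloor\kappa n\rfloor$ points and $t=t(n)\ge t(N)$, where $\kappa\in(0,1]$ will be chosen below. If $\varepsilon\ge1$, the assertion follows from contraction. Otherwise divide $[0,1]^m$ into congruent boxes of side $\ell\in[\varepsilon/2,\varepsilon]$.

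For large $n$ we have $\ell>2A\eta$. The center of each box is within $A\eta$ of $\Phi(V)$, so $\Phi$ sends at least one point of $V$ to each box. The preimage of a box is a union of two sets of diameter at most $A\sqrt m\,\ell$. By comparing the measure of their $\eta$-neighborhoods with that of a cell, we see that $\Phi$ sends at most $A'N\ell^m$ points of $V$ to each box, where $A'=A'(m)$.

Since $n\ell^m=\Omega(\log^2n)$, the Chernoff bound shows that with probability tending to $1$ every box contains at least $\lambda n\ell^m/2$ sample points. Choose $\kappa\le\lambda/(2A')$. Every box then contains at least as many sample points as it receives points of $V$.

Let $x,y$ be sample points in different boxes. There is an injection $f\colon V\to X_n$ which sends each $z$ into the box of $\Phi(z)$ and has $x$ and $y$ in its image. It sends adjacent vertices of $G(\varepsilon)$ to points at distance at most $s=(A+2\sqrt m)\varepsilon$. By Lemma~\ref{lem:transport}, $x$ and $y$ are linked at scale $s$. Two points in the same box are linked at scale $s$ by contraction.
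\end{proof}

\subsection{Bounded distortion}

Theorem~\ref{thm:sphere} says nothing once $t(n)$ reaches $\sqrt n$. In that range a combinatorial construction takes over.

\begin{proposition}\label{prop:channels}
Let $t=t(n)$, $q=2\lceil\log_2t\rceil$ and $s\ge0$. Suppose that $L\ge2$ is an integer with $2t(q+1)^{L-2}\le n$. Then some connected graph with at most $2t(q+1)^{L-2}$ vertices has an $s$-linked pair at distance $L$.
\end{proposition}
\begin{proof}
For $L=2$, apply Lemma~\ref{lem:oct} to the complete graph on $2t$ vertices with a perfect matching removed. Now suppose that $G$, with the pair $x,y$, works for $L$. Take $q$ disjoint copies $G_{p,e}$ of $G-\{x,y\}$, indexed by a binary position $0\le p<\lceil\log_2t\rceil$ and a digit $e\in\{0,1\}$. Add two cliques $\{a_i\}$ and $\{b_i\}$, where $0\le i<t$, and write $i_p$ for the $p$-th binary digit of $i$. For each $p$, join $a_i$ to the neighbors of $x$ in $G_{p,i_p}$, and join $b_i$ to the neighbors of $y$ in $G_{p,1-i_p}$. Each digit takes both values, so the new graph is connected. It has at most $2t(q+1)^{L-1}$ vertices.

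If $i\ne j$, then $i_p=1-j_p$ for some $p$. The vertices $a_i,b_j$ then complete $G_{p,i_p}$ to a copy of $G$, so they are $s$-linked. By Lemma~\ref{lem:oct}, some pair $\{a_i,b_i\}$ is $s$-linked. Its distance is at most $L+1$, by a path through some $a_j$.

Define $h$ to be $0$ on the first clique, $L$ on the second, and $\min\{d_G(x,\cdot),L\}$ on each copy. It changes by at most $1$ along an edge. On a path of length at most $L$ from $a_i$ to $b_i$ it would increase at every step, so all interior vertices of the path would lie in a single copy $G_{p,e}$. This would force $i_p=e=1-i_p$. Hence the distance is exactly $L+1$.
\end{proof}

\begin{corollary}\label{cor:vanish}
A sieving functor of bounded distortion has $\log M(n)\ge n/(\log n)^{O(1)}$. Suppose instead that $M(n)\le\exp(n^{1-\alpha})$ for some $\alpha>0$ and all large $n$. Then, for independent samples from any Borel probability measure on a compact connected metric space with full support, the scale at which the sample becomes one cluster tends to zero almost surely.
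\end{corollary}
\begin{proof}
We always have $q=O(\log n)$, so the first assertion follows from Proposition~\ref{prop:channels} with $s=1$. For the second, fix $r>0$ and cover the space by $L\ge2$ open balls of radius $r$. Almost surely each ball contains $\Omega(n)$ sample points. For large $n$, Proposition~\ref{prop:channels} gives a graph $G$ with $o(n)$ vertices and a $4r$-linked pair $a,b$ at distance $L$.

Given sample points $x\neq y$, connectedness provides balls $U_0\ni x,U_1,\dots,U_L\ni y$ of the cover, with repetitions allowed, in which consecutive balls meet. Map $G$ injectively into the sample, sending $a,b$ to $x,y$ and each vertex $v$ into $U_{\min\{d_G(a,v),L\}}$. By Lemma~\ref{lem:transport}, $x$ and $y$ are linked at scale $4r$.
\end{proof}

The Rips functor shows that $\alpha$ cannot be taken to be $0$.

\section{The Role of Label Freedom}\label{sec:labels}

Every injective non-expansive map is a composite of three operations: adding points, decreasing distances, and renaming points. Invariance under the last is the \emph{label freedom} of~\cite{js}. It may look like the most innocent of the three, but Theorem~\ref{thm:sqrt} fails without it, at least for randomized methods. The construction below combines two familiar devices: landmarks sampled at geometrically decreasing rates~\cite{bourgain,tz}, and balls of random radius~\cite{bartal}.

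\begin{theorem}[Sieving with Labels]\label{thm:labels}
For every large $n$ there are a number $K=\exp(O(\log^{2/3}n))$ and a random rule $\F_\omega$, assigning a weight $\F_\omega d$ to every metric $d$ on a subset $X\subseteq\{1,\dots,n\}$, such that:
\begin{enumerate}
\item for every $\omega$, if $X\subseteq Y$ and $e$ is a metric on $Y$ with $e|_X\le d$, then $(\F_\omega e)|_X\le\F_\omega d$;
\item for every $\omega$ and $d$ we have $d/K\le\F_\omega d\le d$;
\item for every $d$, with probability at least $1-1/n$, the weight $\F_\omega d$ has at most $e^K$ clusters at every scale.
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[
 k=\bigl\lceil e^{\log^{1/3}n}\bigr\rceil,\quad J=\Bigl\lfloor\frac{\log n}{\log k}\Bigr\rfloor,\quad c=\lceil2\log k\rceil,\quad\theta=8^{-c}\le k^{-4},\quad q=\Bigl\lceil\frac{4\log n}{\log k}\Bigr\rceil .
\]
For $0\le j\le J$, let $Z_j$ contain each label with probability $p_j=\min\{1,3k^{-j}\log n\}$. For each label $z$, let $\rho_{jz}$ be uniform in $[2\cdot8^j,3\cdot8^j]$. All these choices are independent, and together they form $\omega$.

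Fix a scale $r$, and write $B(x,R)$ for a closed ball in $X$. The \emph{depth} of $x$ is the largest $j$ such that $|B(x,8^ir)|\ge k^i$ for all $i\le j$. It lies between $0$ and $J$. A \emph{$j$-ball} is a ball $B(z,\rho_{jz}r)$ with $z\in Z_j\cap X$. Declare $x,y$ linked at scale $r$ if, for some $j$, both have depth at least $j$ and both lie in one $j$-ball. This is a closed condition on $r$. It persists when $r$ increases, when points are added, and when distances decrease. Letting $\F_\omega d(x,y)$ be the least such $r$, we obtain (1).

Since $p_0=1$, points at distance at most $r$ are linked. Linked points are at distance at most $6\cdot8^Jr$. This gives (2), and shows that the clusters at scale $0$ form a partition.

For (3), fix $d$. Let $N_j(x)$ consist of the $\min\{k^j,|X|\}$ points nearest to $x$, with ties broken by label. Consider two events.
\begin{itemize}
\item[(a)] For all $x$ and all $j$ with $k^j\le|X|$, the set $N_j(x)$ meets $Z_j$.
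\item[(b)] For all $x$, all $j\le J$ and all $r>0$, at most $q$ points $z\in Z_j\cap N_{j+1}(x)$ satisfy $|d(x,z)/\rho_{jz}-r|\le\theta r$.
\end{itemize}
Event (a) fails with probability at most $n(J+1)n^{-3}$. If (b) fails for $x,j$, choose one offending point $z_0$. For $q$ other points $z\in Z_j\cap N_{j+1}(x)$, the number $d(x,z)/\rho_{jz}$ is within a factor $(1+\theta)/(1-\theta)$ of the positive number $d(x,z_0)/\rho_{jz_0}$. Given $\rho_{jz_0}$, this confines $\rho_{jz}$ to an interval whose endpoints have ratio at most $1+5\theta$, an event of probability at most $15\theta$. We have $k^{j+1}p_j\le3k\log n$, so a union bound shows that (b) fails with probability at most
\[
 n^2(J+1)(45k\theta\log n)^q\le n^2(J+1)k^{-q}\le(J+1)n^{-2}.
\]
Thus (a) and (b) both hold with probability at least $1-1/n$. Assume that they do.

Fix $r>0$, and let $a_1,b_1,\dots,a_t,b_t$ be distinct points among which exactly the pairs $\{a_i,b_i\}$ are unlinked. Name them so that the depth of $a_i$ is at most that of $b_i$. Let $A$ be the set of those $a_i$ having a given depth $j$.

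If $a\in A$ is linked to a point $b$ of depth at least $j$, then $a$ and $b$ lie in one $j$-ball. Indeed, they lie in one $j'$-ball for some $j'\le j$. If $j'<j$, then $d(a,b)\le8^jr$, while (a) provides $z\in Z_j\cap X$ with $d(a,z)\le8^jr$; the $j$-ball about $z$ then contains both points. For distinct $a_i,a_l\in A$, it follows that some $j$-ball contains $a_l$ and $b_i$. This ball cannot contain $a_i$. So distinct points of $A$ belong to different sets of $j$-balls.

The set $A$ has diameter at most $6\cdot8^jr$, and $|B(a,8^{j+1}r)|<k^{j+1}$ for $a\in A$. If $j<c$, this gives $|A|\le k^c$. Otherwise choose a maximal subset $A'\subseteq A$ with mutual distances greater than $2\theta8^jr$. The balls of radius $\theta8^jr=8^{j-c}r$ about its points are disjoint, contain at least $k^{j-c}$ points each, and lie in $B(a,8^{j+1}r)$. Hence $|A'|\le k^{c+1}$.

The sets $A_x=A\cap B(x,2\theta8^jr)$, $x\in A'$, cover $A$. If the $j$-ball about $z$ contains some but not all points of $A_x$, then
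\[
 |d(x,z)-\rho_{jz}r|\le2\theta8^jr\le\theta\rho_{jz}r ,
\]
and $z\in B(x,8^{j+1}r)\subseteq N_{j+1}(x)$. By (b) there are at most $q$ such balls, so $|A_x|\le2^q$. Summing over $x$ and $j$, we find
\[
 t\le\tau:=(J+1)k^{c+1}2^q=\exp(O(\log^{2/3}n)).
\]
A graph with at most $n$ vertices whose complement has no induced matching with $\tau+1$ edges has at most $n^{2\tau}$ maximal cliques~\cite{fht}. This proves (3).
\end{proof}

\begin{remark}
Randomness alone would not have sufficed. Suppose that a random sieving functor, in the sense of Definition~\ref{def:functor}, satisfied (3). For $m=2$ and $t=\lceil2K\rceil$, the proof of Theorem~\ref{thm:sphere} counts clusters only on the $n^{o(1)}$ fixed graphs $G(r_j)$. With probability $1-o(1)$ all these counts are below $2^t$, and the distortion is then at least $n^{1/2-o(1)}$.
\end{remark}

\section{Injective envelopes and cut metrics}\label{sec:envelopes}

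The injective envelope $E(X,u)$ of a finite metric space is a polyhedral complex. We need only the following description of its dimension, which comes from the work of Dress~\cite{dress}; see also~\cite[Section~4]{lang}. The dimension is the largest $p$ for which there are distinct points $x_1,y_1,\dots,x_p,y_p$ and a positive function $f$ on them such that
\begin{equation}\label{eq:dim}
 u(x_i,y_i)=f(x_i)+f(y_i),\qquad u(a,b)<f(a)+f(b)\ \text{ for all other pairs.}
\end{equation}
Indeed, the dimension of a cell is the number of bipartite components of its equality graph, and one may pick an edge from each of these. Conversely, \eqref{eq:dim} exhibits a $p$-dimensional cell in the envelope of a subspace, which embeds in $E(X,u)$.

\subsection{Tractable clustering domains}

By a \defn{clustering domain} we mean, as in~\cite[Section~4.3]{cgs}, one over injective maps. This is a class $\mathbf D$ of finite metrics, closed under pullback by injections, such that the members below any given metric $d$ have a largest element $\prj_{\mathbf D}d$. In particular $\mathbf D$ is closed under finite maxima. The projections $\prj_{\mathbf D}$ are sieving functors, called stationary in~\cite{cgs}.

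\begin{definition}
The \defn{rank} of $\mathbf D$ is the least $k\ge1$ such that no member on $k+2$ points attains its diameter at exactly one pair. It is infinite if there is no such $k$.
\end{definition}

The condition here is the weak $k$-ultrametric inequality of~\cite{js}, whose connection with overlaps of fewer than $k$ points goes back to that work. By passing to subspaces, the condition for $k$ implies the condition for every larger integer.

\begin{theorem}[Tractability and Thinness]\label{thm:domains}
For a clustering domain $\mathbf D$, the following are equivalent:
\begin{enumerate}
\item $\prj_{\mathbf D}$ is tractable;
\item $\prj_{\mathbf D}$ has $M(n)=2^{o(n)}$;
\item the injective envelopes of the members of $\mathbf D$ have bounded dimension;
\item $\mathbf D$ has finite rank.
\end{enumerate}
If the rank is $k<\infty$, then $M(n)\le n^k$, the envelopes have dimension at most $k$, and $\prj_{\mathbf D}d\le k\,\mathcal Ed$ for every metric $d$.
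\end{theorem}
\begin{proof}
Suppose that the rank is infinite, and let $p\ge2$. Some member on $2p$ points attains its diameter $\Delta$ at one pair, with all other distances at most $\Delta'<\Delta$. Fix a perfect matching of these points. Take the maximum of all relabelings of the metric in which the diametral pair belongs to the matching. The result lies in $\mathbf D$, equals $\Delta$ on matched pairs, and is at most $\Delta'$ elsewhere. It has $2^p$ clusters at scale $\Delta'$, and it satisfies \eqref{eq:dim} with $f=\Delta/2$. So (1), (2) and (3) all fail.

Now let the rank be $k<\infty$, and let $u\in\mathbf D$. Two different clusters at the same scale contain points $a$ and $b$, respectively, that are not linked. If the clusters shared $k$ points, then these together with $a,b$ would have $\{a,b\}$ as their only diametral pair. So a cluster with at least $k$ points is determined by any $k$ of them, and $M(n)\le\sum_{i=1}^k\binom ni\le n^k$.

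Next suppose that \eqref{eq:dim} holds. We may assume that $f(x_i)\ge f(y_i)$ and $f(y_1)\ge f(y_i)$ for all $i$. In the set $\{x_1,y_1,y_2,\dots,y_p\}$, every pair other than $\{x_1,y_1\}$ is then at distance less than $f(x_1)+f(y_1)=u(x_1,y_1)$. Hence $p\le k$.

Finally let $u=\prj_{\mathbf D}d$, and let $z_0,\dots,z_L$ be distinct points with $d(z_i,z_{i+1})\le r$. We show that $u(z_i,z_j)\le kr$ by induction on $j-i$. For $j-i\le k$ this is the triangle inequality. Otherwise consider $z_i$, $z_j$ and $k$ points between them in the chain. All pairs except $\{z_i,z_j\}$ are at distance at most $kr$ by induction, and so that pair is as well.
\end{proof}

\begin{example}[$A^m$-Spaces]
In an $A^m$-space~\cite{cgs}, $m\ge3$, each point of each $m$-point subspace belongs to a diametral pair of that subspace. The domain of these spaces thus has rank at most $m-2$. An $A^m$-space therefore has an envelope of dimension at most $m-2$, and at most $n^{m-2}$ clusters at each scale. For fixed $m$ these can be listed in polynomial time, since maximal cliques can be listed with polynomial delay~\cite{tsukiyama}. This answers the question about these domains with which~\cite{cgs} ends.
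\end{example}

\begin{remark}
The conjecture in~\cite{cgs} has two further ingredients. One is that clusters should again lie in $\mathbf D$, which is automatic here. The other is a restriction on the morphisms, and this is indeed necessary. Suppose that $\mathbf D$ is closed under pullback by all maps and contains a triangle with a single longest side. Duplicating the opposite vertex shows that the rank is infinite. So a tractable domain over all maps consists of ultrametrics.
\end{remark}

\subsection{Non-stationary functors}

Thin envelopes force linear distortion even when the functor is not a projection.

\begin{proposition}
Suppose that a sieving functor sends every $n$-point metric, $n\ge3$, to a metric whose envelope has dimension at most $k\ge1$. Then $D(n)\ge\lfloor n/2\rfloor/k$.
\end{proposition}
\begin{proof}
Let $d$ be the path metric of the $n$-cycle $\mathbb Z/n$. By symmetry $\F d=\varphi\circ d$ for some function $\varphi$. We may assume $D(n)<\infty$, so that the maximum $\Delta$ of $\varphi$ satisfies $\Delta\ge\lfloor n/2\rfloor/D(n)>0$. Let $p\le n/2$ be the least integer with $\varphi(p)=\Delta$. By contraction, $p\ge\Delta$.

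For $0\le i<p$ put $x_i=i$ and $y_i=p+i$, and set $f(x_i)=\Delta/2-\beta i$ and $f(y_i)=\Delta/2+\beta i$. For $j>i$ we have $f(x_i)+f(y_j)>\Delta$. Every other unmatched pair is at distance less than $p$ on the cycle, so $\F d<\Delta$ there. Thus \eqref{eq:dim} holds for small $\beta>0$, and $k\ge p\ge\Delta$.
\end{proof}

The domain $\mathbf J_k$ of Example~\ref{ex:js} has rank at most $k$, so this bound is sharp up to a constant factor.

We turn to cut metrics. Every $n$-point metric is within a factor $O(\log n)$ of a cut metric, by Bourgain's theorem~\cite{bourgain}. Iterating the five-point example of~\cite{cgs}, in the manner of the recursive graphs of~\cite{gnrs}, shows that this theorem has no functorial version.

\begin{proposition}
If all values of a sieving functor are cut metrics, then $D(6^j)\ge(4/3)^j$ for all $j\ge1$.
\end{proposition}
\begin{proof}
We construct graphs $G_j$, each with a pair at distance $2^j$ on which $\F d_{G_j}\le(3/2)^j$. Let $G_0$ be an edge. To obtain $G_{j+1}$, replace each edge of $K_{2,3}$ by a copy of $G_j$, attached along its distinguished pair. By functoriality, $\F d_{G_{j+1}}\le(3/2)^j$ on the six pairs that were edges. The other four pairs of original vertices are at distance $2^{j+1}$. In a cut metric, the sum over these four pairs is at most the sum over the six, by the pentagonal inequality~\cite{dl}. So one of the four has value at most $(3/2)^{j+1}$. Finally, $G_j$ has at most $6^j$ vertices for $j\ge1$.
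\end{proof}

\subsection{Discussion: What remains of the middle ground}

For stationary functors the picture is complete. Either the number of clusters is exponential, or every pair is merged by a constant multiple of its single-linkage scale. For arbitrary tractable functors, Theorem~\ref{thm:samples} is sharp up to logarithms, but we have not determined the worst-case exponent in Theorem~\ref{thm:sqrt}. For a given $n$, the best upper bound we know with polynomially many clusters is $O(n/\log n)$, from Example~\ref{ex:js} with $k=\lceil\log n\rceil$. Our method stops at $\sqrt n$ because Lemma~\ref{lem:inscribed} needs a sphere of dimension at least two. It would be interesting to know whether some tractable functor attains distortion $n^{1/2+o(1)}$.

A method with few clusters and little chaining must give up one of our hypotheses. One candidate is the flag condition. The cover by maximal balls of radius $r$ respects all non-expansive maps, and has at most $n$ members, each of diameter at most $2r$, but it is not determined by a relation on pairs. Small covers of all the cliques of a graph by dense sets are studied in~\cite{alon}. The other candidate is label freedom, and Theorem~\ref{thm:labels} shows that giving it up changes the answer. Whether labels allow distortion $n^{o(1)}$ with only polynomially many clusters remains open.

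\end{document}
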